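\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{A Short Proof of the Restricted Isometry Bounds for Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wen, Zhu and Li proved that orthogonal matching pursuit (OMP) recovers all $K$-sparse vectors in $K$ iterations when $\delta_{K+1}=\frac{1}{\sqrt{K}+1}$, and that it can fail at every value of $\delta_{K+1}$ in $[\frac{1}{\sqrt{K+1}},1)$. This letter gives simpler proofs of both results. The counterexample comes from a single reflection. The recovery theorem comes from one triangle inequality followed by the Cauchy--Schwarz inequality in the plane. The same argument covers the whole sharp range $\delta_{K+1}<\frac{1}{\sqrt{K+1}}$, which is due to Mo.
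\end{abstract}

\section{Introduction}
A basic task in compressed sensing \cite{Don06} is to find a signal $\x\in\mathbb{R}^n$ from the measurements
\begin{equation}
\label{e:model}
\y=\A\x,
\end{equation}
given the matrix $\A\in\mathbb{R}^{m\times n}$ and the knowledge that $\x$ is $K$-sparse. This means that $\mathrm{supp}(\x)=\{i:x_i\neq0\}$ has at most $K$ elements. Throughout, $1\leq K<n$.

OMP \cite{PatRK93,TroG07} builds the support greedily, as recalled in Algorithm~\ref{a:OMP}. We write $\A_i$ for the $i$th column of $\A$. An index set used as a subscript, as in $\A_T$ or $\x_T$, selects the corresponding columns or entries.

The quality of $\A$ is measured by its restricted isometry constants \cite{CanT05}. The constant $\delta_k$ is the least number for which every $k$-sparse $\z$ obeys
\begin{equation}
\label{e:RIP}
(1-\delta_k)\|\z\|_2^2\leq\|\A\z\|_2^2\leq(1+\delta_k)\|\z\|_2^2.
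\end{equation}

On the negative side, Mo and Shen \cite{MoS12} and Wang and Shim \cite{WanS12} confirmed a conjecture from \cite{DaiM09} by showing that $K$ iterations of OMP can fail when $\delta_{K+1}=\frac{1}{\sqrt K}$. Wen, Zhu and Li \cite[Theorem 1]{WenZL13} extended this to all values in $[\frac{1}{\sqrt{K+1}},1)$, for $K\geq2$. They compute the spectrum of a bordered Gram matrix and then shift it. The example below needs neither step.

On the positive side, the condition $\delta_{K+1}<\frac{1}{3\sqrt K}$ of Davenport and Wakin \cite{DavW10} was relaxed to $\delta_{K+1}<\frac{1}{\sqrt K+1}$ in \cite{MoS12,WanS12}. The main theorem of Wen, Zhu and Li \cite[Theorem 2]{WenZL13} adds the endpoint. Its proof uses two auxiliary lemmas to show that the two estimates of \cite{MoS12} cannot both be tight. Chang and Wu \cite{ChaW14} raised the threshold for matrices with unit columns, and Mo \cite{Mo15} reached the sharp condition $\delta_{K+1}<\frac{1}{\sqrt{K+1}}$.

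Mo's proof is the simplest known to us that covers \cite[Theorem 2]{WenZL13}. It takes $s=\pm(\sqrt{K+1}-1)/\sqrt K$ and verifies, for a coordinate vector $\boldsymbol{e}_j$, the identity
\begin{multline*}
\|\A(\x+s\boldsymbol{e}_j)\|_2^2-\|\A(s^2\x-s\boldsymbol{e}_j)\|_2^2\\
=(1-s^4)\bigl(\|\A\x\|_2^2\pm\sqrt K\langle\A\x,\A_j\rangle\bigr).
\end{multline*}
It then applies \eqref{e:RIP} to both test vectors, for each sign, and compares the result with a separate estimate of $\|\A\x\|_2^2$. In this letter, the three-step chain \eqref{e:chain} replaces all of this. It involves no tuned parameter, test vectors, sign cases or analysis of equality. The thresholds belong to the papers just cited, and our contribution is the proofs.

\begin{algorithm}[h!]
\caption{OMP \cite{PatRK93,TroG07}}\label{a:OMP}
Given $\y$, $\A$ and $K$, set $T^0=\emptyset$ and $\br^0=\y$.\\
For $k=1,\ldots,K$:
\begin{algorithmic}[1]
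\STATE choose an index $i_k$ maximizing $|\langle\A_i,\br^{k-1}\rangle|$;
\STATE set $T^k=T^{k-1}\cup\{i_k\}$;
\STATE let $\x^k$ minimize $\|\y-\A\boldsymbol{u}\|_2$ over $\mathrm{supp}(\boldsymbol{u})\subseteq T^k$;
\STATE set $\br^k=\y-\A\x^k$.
\end{algorithmic}
Return $\x^K$.
\end{algorithm}

\section{Main Results}
We begin with the counterexample. As in \cite{MoS12,WenZL13,Mo15}, recovery is required however ties in Step 1 are broken. Thus OMP \emph{fails} if some run of Algorithm~\ref{a:OMP} returns a vector other than $\x$.

\begin{theorem}[\cite{WenZL13}]\label{t:count}
Let $K\geq2$ and $\frac{1}{\sqrt{K+1}}\leq t<1$. Then $K$ iterations of OMP fail for some matrix $\A$ with $\delta_{K+1}=t$ and some $K$-sparse $\x$.
\end{theorem}

We keep the signal used in \cite{MoS12,WenZL13}, but prescribe its correlations first and fit the matrix to them.

\medskip
\noindent{\bf Proof.} In $\mathbb{R}^{K+1}$, the distinct vectors
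\begin{equation*}
\x=(1,\ldots,1,0)^T,\qquad
\w=\frac{(-1,\ldots,-1,K)^T}{\sqrt{K+1}}
\end{equation*}
both have length $\sqrt K$. Hence the reflection $\R$ in the hyperplane $(\x-\w)^\perp$ sends $\x$ to $\w$. The symmetric matrix $\I+t\R$ has eigenvalues $1\pm t>0$, so $\A=(\I+t\R)^{1/2}$ has $\delta_{K+1}=t$. With $\tau=t/\sqrt{K+1}$, the correlations in the first iteration are
\begin{equation*}
\A^T\y=\x+t\w=(1-\tau,\ldots,1-\tau,K\tau)^T.
\end{equation*}
Since $\frac{1}{K+1}\leq\tau<1$, we have $0<1-\tau\leq K\tau$. So OMP may choose $i_1=K+1$, and it must do so if $t>\frac{1}{\sqrt{K+1}}$. The remaining $K-1$ iterations cannot collect all $K$ indices of $\mathrm{supp}(\x)$. \eop

\medskip
We turn to recovery. The next theorem is \cite[Theorem 2]{WenZL13}, stated in the stronger form of \cite{Mo15} because the proof is no longer.

\begin{theorem}\label{t:main}
If
\begin{equation}
\label{e:cond}
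\delta_{K+1}<\frac{1}{\sqrt{K+1}},
\end{equation}
and in particular if $\delta_{K+1}\leq\frac{1}{\sqrt K+1}$, then for every $K$-sparse $\x$, every run of $K$ iterations of OMP on $\y=\A\x$ returns $\x$.
\end{theorem}

One lemma suffices. It says that a wrong index can compete with the correct ones only if \eqref{e:cond} is violated.

\begin{lemma}\label{l:main}
Let $\z\neq\boldsymbol{0}$ be supported in a set $S$ with $|S|\leq K$, and let $\bc=\A^T\A\z$. If some $j\notin S$ satisfies $|c_j|\geq|c_i|$ for all $i\in S$, then $\delta_{K+1}\geq\frac{1}{\sqrt{K+1}}$.
\end{lemma}

\noindent{\bf Proof.} Put $U=S\cup\{j\}$. Then
\begin{equation}
\label{e:chain}
\begin{aligned}
\|\z\|_2&\leq\|\z_S-\bc_S\|_2+\sqrt K\,|c_j|\\
&\leq\sqrt{K+1}\,\|\z_U-\bc_U\|_2\\
&\leq\sqrt{K+1}\,\delta_{K+1}\|\z\|_2.
\end{aligned}
\end{equation}
The first line is the triangle inequality, with $\|\bc_S\|_2\leq\sqrt K|c_j|$. The second is the Cauchy--Schwarz inequality $a+\sqrt Kb\leq\sqrt{K+1}\sqrt{a^2+b^2}$, with $z_j=0$. For the third, $\z_U-\bc_U=(\I-\A_U^T\A_U)\z_U$, and by \eqref{e:RIP} the eigenvalues of this symmetric matrix lie in $[-\delta_{K+1},\delta_{K+1}]$. Now divide by $\|\z\|_2$. \eop

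\medskip
What remains is the usual induction, in which each residual is viewed as the measurement of another sparse vector \cite{WanS12}. We give it in full.

\medskip
\noindent{\bf Proof of Theorem \ref{t:main}.} Let $S=\mathrm{supp}(\x)$ and $\x^0=\boldsymbol{0}$, and suppose that $T^k\subsetneq S$. Then $\z=\x-\x^k$ is nonzero and supported in $S$, and the next iteration compares the entries of $\bc=\A^T\br^k=\A^T\A\z$. By \eqref{e:cond} and Lemma~\ref{l:main},
\begin{equation*}
\max_{i\in S}|c_i|>\max_{j\notin S}|c_j|\geq0.
\end{equation*}
The normal equations of Step 3 give $c_i=0$ for $i\in T^k$. Hence $i_{k+1}\in S\setminus T^k$.

Starting from $T^0=\emptyset$, we obtain $T^{|S|}=S$, and so $S\subseteq T^K$. Thus $\x$ solves the last least squares problem with zero residual. It is the only solution, because $|T^K|\leq K$ and $\delta_{K+1}<1$ make the columns of $\A_{T^K}$ independent. \eop

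\medskip
\noindent{\bf Remark 1.} The bound $\|\z_U-\bc_U\|_2\leq\delta_{K+1}\|\z\|_2$ is standard; see \cite[Proposition 3.2]{NeeV09} and \cite[Lemma 4.1]{DavW10}. In \cite{DavW10} it is applied on and off the support separately. Doing so in the first line of \eqref{e:chain} would give only $1\leq(1+\sqrt K)\delta_{K+1}$, which is the result of \cite{MoS12,WanS12} and leaves the endpoint undecided. The gain comes from treating $\z_S-\bc_S$ and $-c_j$ as orthogonal parts of one vector, so that the bound is used only once. Foucart \cite{Fou11} merges two disjoint parts in a similar way, with the constant $\sqrt2$, in his analysis of hard thresholding pursuit.

\medskip
\noindent{\bf Remark 2.} At $t=\frac{1}{\sqrt{K+1}}$, our counterexample relies on a tie, as do those in \cite{WenZL13,Mo15}. This cannot be avoided. If $|c_j|>|c_i|$ for all $i\in S$, then the first line of \eqref{e:chain} is strict, and so $\delta_{K+1}>\frac{1}{\sqrt{K+1}}$.

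\section{Future Work}
Theorems~\ref{t:count} and~\ref{t:main} leave no gap in $\delta_{K+1}$ for the model \eqref{e:model}. With noisy measurements, support recovery also requires a lower bound on the nonzero entries of $\x$ \cite{WenZWTM17}. It would be interesting to see how small a bound can be obtained by carrying the noise through \eqref{e:chain}.

\end{document}
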